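# The Exchange Rate between Memory and Overparameterization for Random Orthogonal Transformation Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldfarb and Hand proved that overparameterization reduces catastrophic forgetting for two linear regression tasks related by a random orthogonal transformation. We determine how far any algorithm can improve on this effect in their model. We prove a lower bound on the forgetting of every learner that carries $M$ bits from the first task to the second, and we construct a learner that matches it, including the leading constant. With $d$ latent features of strength $\gamma$, a strong signal, and sufficiently many observed features, each bit of memory is worth $2\gamma/\log_2(d\gamma)$ additional features. The optimal learner stores its weights and one subspace in which the first task has unusually little signal.

## 1 Introduction

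A continual learner receives tasks one at a time and must remain accurate on old tasks after their data is gone. Most methods for preventing catastrophic forgetting do so by spending memory. Replay stores examples, while Elastic Weight Consolidation (EWC) [10] and Synaptic Intelligence (SI) [19] store an importance score for each weight.

Another resource is the size of the model. Goldfarb and Hand [4] observed that widening a network recovers much of the benefit of EWC and SI on permuted MNIST. They explained this with a linear model that has $n$ examples, $d$ latent features of strength $\gamma$, and $p$ observed features. When the second task is a random rotation of the first, they showed that gradient descent increases the risk on the first task by at most
$$66\sqrt{n/p}+12/(p\gamma) \tag{1}$$
times the null risk, with high probability. They also asked for theory showing that continual learning algorithms outperform extremely overparameterized models.

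We answer this question in their model, for all algorithms at once. Suppose that $1\ll d\ll n\ll p$ and that $\gamma$ is fixed. We show that a learner with a bounded number of bits per parameter forgets at least $(1-o(1))d/p$. The memory that is necessary and sufficient to reduce this to a fixed fraction $f\in(0,1)$ of its value is asymptotic to
$$M_f=\frac{1-f}{2}\left(d^2+\frac{p}{f\gamma}\right)\log_2\min\left(d\gamma,\frac pd\right)\ \text{ bits.} \tag{2}$$
When $p\gg d^2\gamma$, solving for $f$ shows that the least possible forgetting with a budget $M$ of this order is asymptotic to
$$\frac{d}{p+2\gamma M/\log_2(d\gamma)}. \tag{3}$$
Memory and features can therefore be traded at an explicit rate.

We make three contributions:

- We prove a lower bound on forgetting for every memory-bounded learner, with no restriction on its update rule or running time.
- We construct a learner that attains the bound from the training data alone. This determines the tradeoff curve, including budgets comparable to a full description of the first task.
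- We evaluate the curve for strong signals, which gives (2) and (3), and for signals of constant strength per feature.

## 2 Analysis of Memory-Bounded Learners in a Linear Model

We first describe the tasks and the class of learners. We then introduce the tradeoff curve, evaluate it in an example, and state the theorem.

### 2.1 Latent Space Model and Bounded Memory

We use the model of [4], which builds on [9]. Fix $\theta\in\mathbb R^d$, normalized so that $\|\theta\|=1$. Let $W=\sqrt{p\gamma}\,U$, where $U$ is a uniformly random $p\times d$ matrix with orthonormal columns. An example is generated from independent $z\sim\mathcal N(0,I_d)$ and $u\sim\mathcal N(0,I_p)$ by
$$x=Wz+u,\qquad y=z^\top\theta .$$
Task A has $n$ such examples, collected in $(X_A,y)$. Task B has data $(X_B,y)$, where $X_B=X_AO^\top$ and $O$ is an independent Haar orthogonal matrix. The predictor $x\mapsto x^\top\beta$ has risk
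$$R_A(\beta)=\|W^\top\beta-\theta\|^2+\|\beta\|^2$$
on task A. Its risk $R_B$ on task B has $OW$ in place of $W$. The null risk is $1$ and the smallest possible risk is $\sigma^2=1/(p\gamma+1)$.

An **$M$-bit learner** is a pair of measurable maps. The first sends $(X_A,y)$ to a state $S$ with at most $2^M$ values. The second sends $(S,X_B,y)$ to an estimator $\hat\beta_{BA}$. Both may use $n,d,p,\gamma$ and a shared random seed that is independent of the tasks. The state includes everything retained from task A, the weights included.

The **forgetting** of the learner is
$$\mathcal F=\mathbb E R_A(\hat\beta_{BA})-\sigma^2 .$$
We measure from $\sigma^2$ because an arbitrary algorithm could make the performance drop of [4] small by learning task A badly. The two measures agree to leading order if task A is first learned to risk $(1+o(1))\sigma^2$, as it is in our construction. We also require that task B is learned, in the sense that $\mathbb E R_B(\hat\beta_{BA})\to0$.

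Throughout, we write
$$\delta=\frac dp,\qquad \lambda=\frac1{p\gamma},\qquad s=\frac\delta\lambda=d\gamma .$$

### 2.2 Analogy of the Optimal Learner to Regularization Methods

EWC penalizes movement in the coordinates to which an old task is sensitive. After a random rotation, all coordinates are about equally sensitive. Memory can instead be spent on finding a subspace of low sensitivity.

A fixed subspace of dimension $qp$ typically holds a fraction $q$ of the signal energy $\|W\|_F^2$. A long enough list of random subspaces contains one that holds only a fraction $w<q$. We will show that its index can be stored in about $\frac{dp}2\,\mathrm{kl}(q\|w)$ bits, where
$$\mathrm{kl}(q\|w)=q\log_2\frac qw+(1-q)\log_2\frac{1-q}{1-w}.$$
The learner then fits task B under a quadratic penalty that is low on this subspace and high on its complement.

Let $F(q,w)$ be the unique positive solution of
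$$\frac1F=\frac{q}{\lambda+\delta F+\delta\frac wq}+\frac{1-q}{\lambda+\delta F+\delta\frac{1-w}{1-q}}. \tag{4}$$
The tradeoff curve is
$$F^*(M)=\inf\left\{F(q,w):\ 0<w\le q<1,\ \ \tfrac{dp}{2}\,\mathrm{kl}(q\|w)\le M\right\}. \tag{5}$$

### 2.3 Numerical Example

Take $s=20$, the value in the simulation of [4], and let $p/d\to\infty$. The terms $\delta F$ in (4) are then negligible, and $w=q$ gives $F\approx21\lambda$.

The choice $q=0.07$, $w=0.001$ has $\mathrm{kl}(q\|w)<1/3$ and gives $F\approx10.44\lambda$. One sixth of a bit per entry of $W$ therefore halves the value of the curve.

### 2.4 Main Result

We consider sequences of problems in the following regime.

**Assumption 2.1.** We have $d\to\infty$, $n/d\to\infty$, $p/n\to\infty$ and $\log p=o(n)$. Also, $c_0/d\le\gamma\le C_0$ for constants $c_0,C_0>0$.

The next proposition gives the range of the curve.

**Proposition 2.2.** *For every $M>0$,*
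$$\lambda\le F^*(M)\le\frac{\lambda+\delta}{1-\delta},\qquad \frac{\delta}{F^*(M)}\le 2+\frac{8\gamma M}{p}.$$

Our main result is that this curve is the optimum over all learners.

**Theorem 2.3.** *Suppose Assumption 2.1 holds and $M/p\to\infty$. Fix $\epsilon\in(0,1)$.*

*(a) Every sequence of $M$-bit learners with $\mathbb E R_B\to0$ eventually satisfies*
$$\mathcal F\ge(1-\epsilon)\,F^*\big((1+\epsilon)M\big).$$

*(b) There are $(1+\epsilon)M$-bit learners with $\mathbb E R_B=O(d/p)$ that eventually satisfy*
$$\mathcal F\le(1+\epsilon)\,F^*(M).$$

The ratio $M/p$ may grow arbitrarily slowly. Its role is to leave room for the weights.

Below, the *optimal forgetting* is an asymptotic lower bound for all learners with $\mathbb E R_B\to0$ that is also attained by such learners.

**Corollary 2.4.** *Suppose Assumption 2.1 holds and $d\gamma\to\infty$. Fix $f\in(0,1)$ and define $M_f$ by (2). The optimal forgetting with $M_f$ bits is $(f+o(1))d/p$. If $p/(d^2\gamma)\to\infty$, it is attained using only rounding and standard linear algebra.*

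**Corollary 2.5.** *Suppose Assumption 2.1 holds, with $s=d\gamma$ and $\rho=M/(dp)>0$ fixed. The optimal forgetting is $(1+o(1))\lambda/\psi(s,\rho)$, where*
$$\psi(s,\rho)=\max_{\mathrm{kl}(q\|w)\le2\rho}\left[\frac{q^2}{q+sw}+\frac{(1-q)^2}{1-q+s(1-w)}\right]>\frac1{1+s4^{-\rho}}.$$

These results show how far each term of (1) can be improved in a bound on $\mathcal F$. The term $1/(p\gamma)$ remains at every memory size. In the setting of Corollary 2.4, the term $\sqrt{n/p}$ can be lowered to $d/p$, and any further constant-factor gain requires memory of order $M_{1/2}$.

The shape of the curve depends on the number of features. For $p\gg d^2\gamma$ it is the hyperbola (3). For $p\ll d^2\gamma$ it is a straight line that reaches $o(d/p)$ at $\frac12d^2\log_2(p/d)$ bits.

The strict inequality in Corollary 2.5 also has an interpretation. The Gaussian rate–distortion function suggests forgetting $\lambda+\delta4^{-\rho}$ for a learner that stores a quantized copy of $W$ and updates orthogonally to it. The optimum is strictly smaller at every positive rate.

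### 2.5 Proof Sketch of Theorem 2.3

Given the stored state, the expected risk on task A is a quadratic function with matrix $H=\lambda I+\delta\Lambda$, after rescaling the weights. Here $\delta\Lambda$ is the conditional mean of the projection onto the range of $W$. Lemma C.1 shows that $\operatorname{tr}\Lambda=p$ and that $-\log_2\det\Lambda$ is at most about $2M/d$.

Lemma C.2 shows that task B can be fitted at quadratic cost $F$ essentially when
$$\frac Fp\operatorname{tr}(H+\delta FI)^{-1}\ge1.$$
We therefore maximize this trace subject to the two constraints on $\Lambda$. By Lemma B.1, an optimal spectrum has two levels, which gives (4) and (5).

For the matching construction, a random list of subspaces realizes such a spectrum at the memory cost allowed by the determinant bound. The appendices contain the full proofs.

## 3 Discussion

In this model, a continual learning algorithm can outperform overparameterization alone, and Theorem 2.3 gives the memory it needs to do so. The lower bound applies to finite-precision versions of replay, projection methods, EWC and SI. Its proof remains valid if the learner sees the true signal matrix of each task while training on that task.

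Most earlier analyses of linear tasks fix the algorithm. Goldfarb and Hand [5] extend (1) to bounds on the risk itself. For gradient descent on fully rotated noiseless tasks of rank $d$, Goldfarb et al. [6] find worst-case forgetting $\delta+2\delta^2-\delta^3+O(1/p)$. Exact formulas for other data models cover unregularized training [13], and early stopping and diagonal penalties [8]. Li, Wu and Braverman [12] prove a tradeoff between risk and the number of stored vectors for a family of quadratic regularizers. Theorem 2.3 optimizes over all encodings and update rules.

Lower bounds for arbitrary algorithms are known in other settings. Chen, Papadimitriou and Peng [1] treat continual PAC learning. The closest work is that of Dagan, Kur and Shamir [3]. They show that one-way communication of $\Omega(p^2)$ bits is needed to find a vector nearly orthogonal to two random subspaces of dimension about $p/2$. Xu [18] determines the worst-case memory of protective regression updates up to constant or logarithmic factors. To our knowledge, a tradeoff between bits and forgetting in regression had not previously been determined with its leading constant.

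Several ingredients of the proof are classical. We use Gordon's comparison theorem [7, 16], the entropy change-of-measure argument, and Shannon's random coding [2, 15]. Equation (4) is a Marchenko–Pastur fixed-point equation of the kind used in [9]. Changing the basis to improve EWC was proposed in [14], and storing a low-dimensional projection of the data appears in [3].

Our result concerns expected risk and is asymptotic in $d$. The logarithmic approximation in (2) may converge slowly. Outside the last case of Corollary 2.4, our learner searches an exponentially long list. Finding an efficient learner for the whole curve remains open. So does the exact curve for three or more tasks, where old information must be compressed again as new tasks arrive.

## Appendix A: Independent Rotations and Rescaled Risk

Fix a matrix $U_0$ with orthonormal columns, and generate $(X_0,y)$ from the model with $U=U_0$. By rotational invariance of the noise, we may write
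$$X_A=X_0O_A^\top,\qquad X_B=X_0O_B^\top,$$
where $O_A$ and $O_B=OO_A$ are independent Haar matrices, independent of $(X_0,y)$.

For $t\in\{A,B\}$, let $P_t=O_tU_0U_0^\top O_t^\top$ and $v_t=O_tU_0\theta$. Then $(P_t,v_t)$ is a *uniform pair*, meaning a uniformly random rank-$d$ projection together with a uniform unit vector in its range. From now on we use the weights $b=\sqrt{p\gamma}\,\beta$, for which
$$R_t(b)=\|P_tb-v_t\|^2+\lambda\|b\|^2,\qquad \sigma^2=\frac{\lambda}{1+\lambda}.$$
Assumption 2.1 gives $\delta\to0$, $\lambda=O(\delta)$, $s=O(d)$, and $e^{-cn}=o(\lambda)$ for each fixed $c>0$.

## Appendix B: Properties of the Tradeoff Curve

Let $\varphi(x)=x-1-\ln x\ge0$. For a positive random variable $\xi$ with $\mathbb E\xi=1$, define
$$r(\xi)=\mathbb E\ln\frac1\xi=\mathbb E\varphi(\xi),\qquad J(F,\xi)=\mathbb E\frac{F}{\lambda+\delta F+\delta\xi}.$$
Also define
$$\Psi(F,r)=\sup_{r(\xi)\le r}J(F,\xi),\qquad r_M=\frac{2M\ln2}{dp}.$$

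**Lemma B.1.** *Let $t,r>0$ and $g(x)=1/(1+tx)$. The supremum $V_0$ of $\mathbb Eg(\xi)$ subject to $\mathbb E\xi=1$ and $r(\xi)\le r$ is attained by a law with two atoms. Moreover, $V_0>g(e^{-r})$.*

*Proof.* Let $V(m,r')$ be the supremum under the constraints $\mathbb E\xi=m$ and $\mathbb E\ln(1/\xi)\le r'$. Mixing laws shows that $V$ is concave on $\{m>0,\ r'\ge-\ln m\}$. It is nondecreasing in $r'$, so at the interior point $(1,r)$ it has a supergradient $(a_1,a_2)$ with $a_2\ge0$. Testing with point masses gives
$$D(x):=V_0+a_1(x-1)-a_2(\ln x+r)-g(x)\ge0\qquad\text{for all }x>0.$$

For feasible $\xi$, Jensen's inequality gives
$$\mathbb E[1-g(\xi)]\ge\exp\big(\ln t+\mathbb E\ln\xi-\mathbb E\ln(1+t\xi)\big)\ge\frac{te^{-r}}{1+t},$$
so $V_0<1$. Letting $x\to\infty$ in $D\ge0$ gives $a_1\ge0$. Letting $x\to0$ then forces $a_2>0$, and letting $x\to\infty$ again forces $a_1>0$. Hence $D(x)\ge c(x+|\ln x|)$, for some $c>0$, outside a compact subset of $(0,\infty)$.

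A maximizing sequence satisfies $\mathbb ED(\xi_k)\le V_0-\mathbb Eg(\xi_k)\to0$. It is therefore tight, and $\xi_k$ and $\ln\xi_k$ are uniformly integrable. A subsequence converges to a feasible optimal law supported on the zeros of $D$.

The function $x(1+tx)^2D'(x)$ is a cubic polynomial. Three zeros of $D\ge0$ would give five zeros of $D'$, so the optimal law has at most two atoms. The constant $\xi=1$ is not optimal because $g$ is strictly convex.

Finally, $D(e^{-r})\ge0$ gives $V_0\ge g(e^{-r})+a_1(1-e^{-r})>g(e^{-r})$. ∎

A two-atom law of mean one takes the values $\xi_1=w/q$ and $\xi_2=(1-w)/(1-q)$ with probabilities $q$ and $1-q$, for some $0<w<q<1$. It has $r(\xi)=\mathrm{kl}(q\|w)\ln2$, and (4) reads $J(F,\xi)=1$.

For $t>1$ we have $J(F,\xi)<J(tF,\xi)\le tJ(F,\xi)$. With Lemma B.1, this shows that $\Psi(\cdot,r)$ is continuous and strictly increasing, and that
$$F^*(M)\ \text{ is the unique solution of }\ \Psi(F,r_M)=1. \tag{6}$$

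*Proof of Proposition 2.2.* The first claim follows from (6) and
$$\frac F{\lambda+\delta F+\delta}\le\Psi(F,r)\le\frac F\lambda .$$
For the second, Markov's inequality gives $\mathbb P(\xi<1/2)\le r_M/\varphi(1/2)\le8M/(dp)$ for feasible $\xi$. Hence
$$1\le F^*(M)\left(\frac2\delta+\frac{8M}{dp\lambda}\right).$$
Multiply by $\delta/F^*(M)$. ∎

**Lemma B.2.** *Fix $\epsilon\in(0,1)$ and let $r>0$. If $\delta$ is small enough in terms of $\epsilon$, $F\le1/2$ and $\Psi(F,r)\le1$, then*
$$\Psi\big((1+\epsilon)F,(1+2\epsilon)r\big)\ge(1+\epsilon/4)\,\Psi(F,r).$$

*Proof.* Take an optimal two-atom law. If $\delta F\le\lambda+\delta x$, replacing $F$ by $(1+\epsilon)F$ multiplies $F/(\lambda+\delta F+\delta x)$ by at least
$$\frac{1+\epsilon}{1+\epsilon/2}\ge1+\frac\epsilon3 .$$
This applies to $x=\xi_2$. If it also applies to $x=\xi_1$, we are done.

Otherwise $\xi_1<F\le1/2$ and $1\ge J\ge q/(2\delta)$, so $q\le2\delta$. Raise the probability of $\xi_1$ to $(1+\epsilon)q$, and move the other atom to keep the mean equal to one. That atom is $1+O(q)$ both before and after the change. The new law $\xi'$ satisfies
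$$r(\xi')\le(1+\epsilon)q\varphi(\xi_1)+O(q^2)\le(1+2\epsilon)r,$$
because $r\ge q\varphi(\xi_1)\ge q\varphi(1/2)$. After also replacing $F$ by $(1+\epsilon)F$, the first term of $J$ has grown by a factor of at least $1+\epsilon$. The second has grown by a factor of at least $(1+\epsilon/3)(1-O(\delta))$. ∎

**Lemma B.3.** *Suppose $s\to\infty$ and $\delta\to0$, and fix $f,\eta\in(0,1)$. Eventually,*
$$F^*\big((1+2\eta)M_f\big)<f\delta<F^*\big((1-\eta)M_f\big).$$

*Proof.* Put $\kappa=1/s+f\delta\to0$ and $L=\ln(1/\kappa)$. Then
$$J(f\delta,\xi)=f\,\mathbb E\frac1{\kappa+\xi},\qquad r_{M_f}=(1+o(1))\left(\frac1f-1\right)\kappa L.$$

For the first inequality, choose the two-atom law with
$$\xi_1=\kappa/L,\qquad q=(1+\eta)(1/f-1)\kappa. \tag{7}$$
It has $\xi_2\to1$ and $J(f\delta,\xi)\to1+\eta(1-f)>1$. Also, $r(\xi)\le q\ln(1/\xi_1)=(1+\eta+o(1))r_{M_f}$.

For the second inequality, fix $\alpha>0$. We claim that for small $\kappa$,
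$$\frac1{\kappa+x}\le(1+\alpha)\left(1+\frac{\varphi(x)}{\kappa L}\right)\qquad\text{for all }x>0.$$
There are three cases.

- If $x\ge1/(1+\alpha)$, the left side is at most $1+\alpha$.
- If $x\le\kappa L^2$, the left side is at most $1/\kappa$, and $\varphi(x)\ge L-2\ln L-1\ge L/(1+\alpha)$.
- Otherwise the left side is at most $1/(\kappa L^2)$, and $\varphi(x)\ge\varphi(1/(1+\alpha))\ge1/L$.

Taking expectations gives
$$\Psi\big(f\delta,(1-\eta)r_{M_f}\big)\le(1+\alpha)\big(1-\eta(1-f)+o(1)\big),$$
which is below one for small $\alpha$. Both inequalities now follow from (6). ∎

## Appendix C: Supporting Lemmas and Proof of the Main Result

We use three published results. In each, $G$, $g$ and $h$ have independent standard Gaussian entries.

**(G1)** [17, Corollary 5.35]. If $G$ is $k\times l$, then with probability at least $1-2e^{-t^2/2}$, every unit vector $a$ satisfies $\big|\|Ga\|-\sqrt k\big|\le\sqrt l+t$.

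**(G2)** [11, Lemma 1]. If $Q\succeq0$, then with probability at least $1-2e^{-t}$,
$$|h^\top Qh-\operatorname{tr}Q|\le2\sqrt{t\|Q\|\operatorname{tr}Q}+2t\|Q\|.$$

**(G3)** [7, 16]. Let $x$ and $a$ range over compact sets, and let $\phi$ be continuous. For every $t\in\mathbb R$,
$$\mathbb P\Big(\min_x\max_a\big[x^\top Ga+\phi(x,a)\big]<t\Big)\le2\,\mathbb P\Big(\min_x\max_a\big[\|x\|g^\top a+\|a\|h^\top x+\phi(x,a)\big]\le t\Big).$$
We call the min–max on the right the auxiliary value.

**Lemma C.1.** *Let $U$ be a uniform $p\times d$ matrix with orthonormal columns, and let $\mathcal E$ be an event of probability $\pi>0$. Then $\Lambda=\delta^{-1}\mathbb E[UU^\top\mid\mathcal E]$ is positive definite, and*
$$\operatorname{tr}\Lambda=p,\qquad-\ln\det\Lambda\le\frac2d\ln\frac1\pi .$$

*Proof.* The trace identity is immediate. For each fixed $x\ne0$ we have $U^\top x\neq0$ almost surely, so $\Lambda\succ0$.

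Let $T=(G_0^\top G_0)^{1/2}$, where $G_0$ is a standard Gaussian $p\times d$ matrix independent of $(U,\mathcal E)$. By the polar decomposition, $G=UT$ is standard Gaussian. Since $\mathbb ET^2=pI$, we have $\mathbb E[GG^\top\mid\mathcal E]=d\Lambda$.

The likelihood ratio of $\mathcal N(0,\Lambda)^{\otimes d}$ to $\mathcal N(0,I)^{\otimes d}$ is
$$\ell(G)=(\det\Lambda)^{-d/2}\exp\Big(\tfrac12\operatorname{tr}\big[(I-\Lambda^{-1})GG^\top\big]\Big).$$
By Jensen's inequality and $\operatorname{tr}\Lambda=p$,
$$1=\mathbb E\ell\ge\pi\exp\mathbb E[\ln\ell\mid\mathcal E]=\pi(\det\Lambda)^{-d/2}.$$
Taking logarithms completes the proof. ∎

**Lemma C.2.** *For each $\eta\in(0,1)$ there are $c,C>0$ such that the following holds when $\delta\le c$ and $d\ge C$. Fix $H\succ0$, $m\in\mathbb R^p$ and $F>0$, and put*
$$\tau=\frac Fp\operatorname{tr}(H+\delta FI)^{-1}.$$
*For a uniform pair $(P,v)$, each statement below holds with probability at least $1-Ce^{-cd}$.*

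*(a) If $\tau\le1-\eta$, every $b$ with $(b-m)^\top H(b-m)\le F$ has $\|Pb-v\|>c$.*

*(b) If $\tau\ge1+\eta$, some $\Delta$ has $P\Delta=v$ and $\Delta^\top H\Delta\le(1+\eta)F$.*

*Proof.* Set $\alpha=\eta/30$. Let $G$ be a standard Gaussian $p\times d$ matrix, and let $e$ be the first coordinate vector of $\mathbb R^d$. Let $P$ project onto the range of $G$, and put $v=\chi G(G^\top G)^{-1}e$, where $\chi>0$ makes $\|v\|=1$. This pair is uniform by rotational invariance.

We have $G^\top v=\chi e$, and $\chi$ lies between the extreme singular values of $G$. By (G1), we may assume that these lie in $[(1-\alpha)\sqrt p,(1+\alpha)\sqrt p]$.

Write $N(b)=\sqrt{p+d\|b\|^2}$. Outside probability $Ce^{-cd}$, a standard Gaussian $g\in\mathbb R^d$ has $|\|g\|^2-d|\le\alpha d$ and $|g_1|\le\alpha\sqrt d$. Expanding the square then gives, for all $b$,
$$(1-2\alpha)N(b)^2\le\big\|\|b\|g-\sqrt p\,e\big\|^2\le(1+2\alpha)N(b)^2. \tag{8}$$

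**Part (a).** Let $\mathcal K$ be the ellipsoid in the statement. If $\|Pb-v\|\le\alpha$, then $\|G^\top b-\sqrt p\,e\|\le3\alpha\sqrt p$. It therefore suffices to show that
$$\min_{b\in\mathcal K}\max_{\|a\|=1}\big[b^\top Ga-\sqrt p\,e^\top a\big]\ge4\alpha\sqrt p.$$
The auxiliary value of this problem is $\min_{b\in\mathcal K}\big[\|\|b\|g-\sqrt p\,e\|+h^\top b\big]$.

Choose a unit vector $\hat m$ whose span contains $m$. Put
$$\Pi=I-\hat m\hat m^\top,\qquad Q=\frac Fp\,\Pi(H+\delta F\Pi)^{-1}\Pi.$$
Since $\Pi(b-m)=\Pi b$, Cauchy–Schwarz in the metric $H+\delta F\Pi$ gives, for $b\in\mathcal K$,
$$(h^\top\Pi b)^2\le\frac pF\,h^\top Qh\,\big(F+\delta F\|b\|^2\big)=h^\top Qh\;N(b)^2.$$

We have $\|Q\|\le1/d$, because $\delta F\Pi\preceq H+\delta F\Pi$. By the Sherman–Morrison formula, $Q$ exceeds $\frac Fp\Pi(H+\delta FI)^{-1}\Pi$ by a positive semidefinite matrix of rank at most one. That matrix has norm at most $\|Q\|$, so $\operatorname{tr}Q\le\tau+1/d$.

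By (G2) and a Gaussian tail bound, outside probability $Ce^{-cd}$ we have $h^\top Qh\le1-\eta/2$ and $|h^\top\hat m|\le\alpha\sqrt d$. On this event, $|h^\top b|\le(1-\eta/4+\alpha)N(b)$ for all $b\in\mathcal K$. By (8), the auxiliary value is at least $(\eta/4-3\alpha)\sqrt p>4\alpha\sqrt p$. Now apply (G3).

**Part (b).** Let $\mathcal K=\{\Delta:\Delta^\top H\Delta\le F\}$. By convex separation, $\sqrt p\,e\in G^\top\mathcal K$ provided that
$$\min_{\|a\|=1}\max_{\Delta\in\mathcal K}\big[a^\top G^\top\Delta-\sqrt p\,e^\top a\big]\ge0.$$
The auxiliary value is at least $h^\top\Delta_0-\|\|\Delta_0\|g-\sqrt p\,e\|$ for any $\Delta_0\in\mathcal K$.

Take $\Delta_0$ to be the positive multiple of $(H+\delta FI)^{-1}h$ on the boundary of $\mathcal K$. Equality holds in Cauchy–Schwarz, so
$$(h^\top\Delta_0)^2=h^\top Q'h\;N(\Delta_0)^2,\qquad Q'=\frac Fp(H+\delta FI)^{-1}.$$
Here $\|Q'\|\le1/d$ and $\operatorname{tr}Q'=\tau$. By (G2), $h^\top Q'h\ge1+\eta/2$ outside probability $Ce^{-cd}$. The auxiliary value is then positive by (8).

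By (G3), with the stated probability some $\Delta\in\mathcal K$ has $G^\top\Delta=\sqrt p\,e$. The vector $\chi\Delta/\sqrt p$ projects to $v$ and has cost at most $(1+\alpha)^2F\le(1+\eta)F$. ∎

The remaining lemmas build the learner under Assumption 2.1. On a single task, it proceeds as follows:

1. Let $\hat P$ project onto the top $d$ right singular vectors of the first $n_1=\lfloor n/2\rfloor$ examples.
2. Let $\hat b$ be the least squares fit, within the range of $\hat P$, to the other $n_2=n-n_1$ examples.
3. Replace $\hat b$ by zero if $\|\hat b\|>3$.

This rule commutes with rotations. If it returns $(\hat P_0,\hat b_0)$ on $(X_0,y)$, it returns $\hat P_t=O_t\hat P_0O_t^\top$ and $\hat b_t=O_t\hat b_0$ on task $t$. The subspace error $\zeta=\|(I-\hat P_t)P_t\|^2$ depends only on $X_0$.

**Lemma C.3.** *We have $s\,\mathbb E\zeta\to0$ and $\mathbb ER_A(\hat b_A)\le(1+o(1))\lambda$. In particular, $\mathbb E\|\hat b_0\|^2\le1+o(1)$.*

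*Proof.* Write the first half of the data as $X'=\sqrt{p\gamma}\,ZU^\top+\Xi$, with $Z$ and $\Xi$ standard Gaussian. By (G1), outside probability $Ce^{-cn}$ we have $\|\Xi\|\le3\sqrt p$ and $\sigma_{\min}(Z)\ge\sqrt{n_1}/2$. Since $\|X'(I-\hat P_A)\|=\sigma_{d+1}(X')\le\|\Xi\|$,
$$\sqrt{p\gamma}\,\sigma_{\min}(Z)\sqrt\zeta\le2\|\Xi\|.$$
On this event $\zeta\le144/(n_1\gamma)=o(1)$. Hence $s\,\mathbb E\zeta=O(d/n+se^{-cn})\to0$.

On the same event, $\|P_Ab\|^2\ge(1-\zeta)\|b\|^2$ for all $b$ in the range of $\hat P_A$. That range therefore contains a solution of $P_Ab=v_A$, whose risk is at most $\lambda/(1-\zeta)$.

Given $U$ and $X'$, step 2 is a regression with $d$ covariates that are jointly Gaussian with the response. By the formula for the mean of an inverse Wishart matrix, its expected risk is $1+d/(n_2-d-1)$ times the best risk in the subspace. Step 3 only lowers the risk on this event, since $\|\hat b_A\|>3$ implies $\|P_A\hat b_A-v_A\|>1$. The complementary event contributes $O(e^{-cn})=o(\lambda)$.

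The last claim follows from $R_A(b)\ge\lambda\|b\|^2$. ∎

To count bits, we use the following fact. A list of $k$ integers with root mean square at most $R$ can be stored in
$$k\big[\log_2(2+R)+O(\log\log(4+R))\big]\ \text{ bits.} \tag{9}$$
To see this, write each integer in binary with a sign and a self-delimiting length prefix, and apply Jensen's inequality.

**Lemma C.4.** *Fix $\epsilon\in(0,1)$ and $K\ge1$. Let $\lambda\le F\le3(\lambda+\delta)$, $0<\xi_1,\xi_2\le K$ and $p_1+p_2=p$, with*
$$\sum_{k=1}^2\frac{p_k}p\,\frac F{\lambda+\delta F+\delta\xi_k}\ge1+\frac\epsilon6. \tag{10}$$
*Suppose a procedure uses $\hat P_A$ and the seed to store, in $M_0$ bits, complementary orthogonal projections $\Pi_1,\Pi_2$ of ranks $p_1,p_2$ with*
$$\operatorname{tr}(\hat P_A\Pi_k)\le(1+\epsilon)\delta\xi_kp_k,\qquad k=1,2. \tag{11}$$
*It may report failure with probability $o(\lambda)$. Then there is a learner with*
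$$M_0+O\Big(p\log\Big(2+\frac{\lambda+\delta}{\epsilon F}\Big)\Big)$$
*bits that eventually has $\mathcal F\le(1+O(\epsilon))F$ and $\mathbb ER_B=O(\delta)$.*

*Proof.* On failure the learner outputs zero, which adds $o(\lambda)$ to each expected risk. Terms involving $\Delta$ below are restricted to the success event.

**Storing the weights.** Round the coordinates of $\hat b_A$ independently and without bias to neighboring multiples of $t=\sqrt{\epsilon F/(p(\lambda+\delta))}$. Call the result $\tilde b$. Then $\|\tilde b\|\le3+t\sqrt p\le5$, and (9) gives the stated memory. Rounding adds at most $t^2\operatorname{tr}(P_A+\lambda I)=\epsilon F$ to the expected risk. By Lemma C.3,
$$\mathbb ER_A(\tilde b)\le\sigma^2+\epsilon F+o(\lambda). \tag{12}$$

**Fitting task B.** Put $H=\sum_k(\lambda+\delta\xi_k)\Pi_k$. The learner outputs $b=\tilde b+\Delta$, where
$$\Delta=\arg\min\{\Delta^\top H\Delta:\ \hat P_B\Delta=\hat b_B\}.$$
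Let $\mathbb E_B$ denote expectation over $O_B$ alone. Replacing $O_B$ by $-O_B$ shows that $\mathbb E_B\Delta=0$. Invariance under orthogonal maps commuting with $\Pi_1$ shows that
$$\mathbb E_B\Delta\Delta^\top=\omega_1\Pi_1+\omega_2\Pi_2,$$
where $\omega_1,\omega_2\ge0$ depend on the data only through $\|\hat b_0\|$.

Apply Lemma C.2(b) with $\eta=\epsilon/6$. On its exceptional event, use the feasible point $\hat b_B$ and the bound $\|H\|\le(1+Ks)\lambda=O(dF)$. For large $d$ this gives
$$\mathbb E_B\Delta^\top H\Delta\le(1+\epsilon)F\|\hat b_0\|^2. \tag{13}$$

**Risk on task A.** Averaging over orthogonal maps commuting with $\hat P_A$ gives
$$\mathbb E[P_A\mid X_0,y,\hat P_A,\text{seed}]\preceq\hat P_A+\frac{d\zeta}{p-d}I\preceq\hat P_A+2s\zeta\lambda I.$$
This conditioning determines $\omega_k$, $\Pi_k$ and the success event. Using (11), then (13), then Lemma C.3 and $\|\hat b_0\|\le3$, we obtain
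$$\mathbb E\,\Delta^\top(P_A+\lambda I)\Delta\le\mathbb E\big[(1+\epsilon+2s\zeta)\,\mathbb E_B\Delta^\top H\Delta\big]\le(1+O(\epsilon))F.$$
The cross term in $R_A(\tilde b+\Delta)$ has mean zero. Adding (12) proves the bound on $\mathcal F$.

**Risk on task B.** We have
$$P_Bb-v_B=P_B\tilde b+(P_B\hat b_B-v_B)+P_B(I-\hat P_B)\Delta.$$
The first two terms have mean squares $O(\delta)$ and $O(\lambda)$. Multiplying $O_B$ on the right by an orthogonal map that fixes the range of $\hat P_0$ pointwise leaves $\Delta$ unchanged. Averaging over these maps bounds the mean square of the third term by
$$\mathbb E\big[2\delta\zeta\|\Delta\|^2\big]\le\mathbb E\big[2s\zeta\,\Delta^\top H\Delta\big]=o(F).$$
Finally, $\lambda\mathbb E\|b\|^2=O(\lambda+F)=O(\delta)$. ∎

**Lemma C.5.** *Fix $\epsilon\in(0,1)$ and $K\ge1$. Let $0<\xi_1,\xi_2\le K$, $p_1+p_2=p$ and $p_1\xi_1+p_2\xi_2\ge p$. There is a procedure satisfying (11) that fails with probability at most $e^{-p}$ and eventually uses*
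$$M_0\le\frac{(1+\epsilon)d}{2\ln2}\sum_kp_k\varphi(\xi_k)+O(\log p)\ \text{ bits.}$$

*Proof.* Fix complementary projections of ranks $p_1,p_2$. Let $\mathcal A$ be the set of rank-$d$ projections that satisfy (11) for them, and let $\pi$ be its uniform measure.

Put $\Lambda=\sum_k\xi_k\Pi_k$. Let $P'$ project onto the range of $\Lambda^{1/2}G$, where $G$ is a standard Gaussian $p\times d$ matrix, and call its law $\mu$. By data processing, the relative entropy of $\mu$ with respect to the uniform law is at most that of $\mathcal N(0,\Lambda)^{\otimes d}$ with respect to $\mathcal N(0,I)^{\otimes d}$. The latter equals
$$D_0=\frac d2\sum_kp_k\varphi(\xi_k).$$

Apply (G1) to each of the two blocks of $G$. With probability tending to one,
$$G^\top\Lambda G\succeq\sum_k\xi_k\big(\sqrt{p_k}-2\sqrt d\big)_+^2\,I\succeq p\big(1-8K\sqrt\delta\big)I.$$
On this event, $\operatorname{tr}(P'\Pi_k)\le(1+o(1))\xi_k\|\Pi_kG\|_F^2/p$. The variable $\|\Pi_kG\|_F^2$ is chi-squared with $dp_k$ degrees of freedom, so $\mu(\mathcal A)\to1$.

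Data processing applied to the indicator of $\mathcal A$ gives $\mu(\mathcal A)\ln(1/\pi)\le D_0+\ln2$. Hence eventually $\ln(1/\pi)\le(1+\epsilon)(D_0+\ln2)$.

Let the seed list $\lceil p/\pi\rceil$ independent uniform rotations of $(\Pi_1,\Pi_2)$. For any $\hat P_A$, each entry satisfies (11) with probability $\pi$. Store the index of the first entry that does. The probability that none does is at most $e^{-p}$. ∎

### Proof of Theorem 2.3

It suffices to prove both parts with $O(\epsilon)$ in place of $\epsilon$.

**Part (a).** Put
$$M'=M+\log_2\frac1\epsilon,\qquad F=\frac{F^*((1+2\epsilon)M')}{1+\epsilon}.$$
By Proposition 2.2, $F\to0$. By (6) and monotonicity, $\Psi(F,r_{M'})\le1$. Lemma B.2 then gives
$$\Psi(F,r_{M'})\le\frac1{1+\epsilon/4}\le1-\frac\epsilon5. \tag{14}$$

Condition on $(X_0,y)$ and the seed. The state $S$ is then a function of $O_A$, and the output $b$ is a function of $(S,O_B)$. Let $\pi(S)$ be the conditional probability of the observed state. There are at most $2^M$ states, so $\pi(S)\ge\epsilon2^{-M}$ with probability at least $1-\epsilon$.

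Now condition also on $S$, and write $\mathbb E'$ for the resulting expectation. Define
$$H=\mathbb E'P_A+\lambda I=\delta\Lambda+\lambda I,\qquad m=H^{-1}\mathbb E'v_A.$$
For every fixed $b$, completing the square gives
$$\mathbb E'R_A(b)=(b-m)^\top H(b-m)+\mathbb E'R_A(m)\ge(b-m)^\top H(b-m)+\sigma^2.$$
Under this conditioning, $O_B$ is still Haar and independent of $O_A$. We may therefore substitute the learner's output and average, which gives
$$\mathcal F\ge\mathbb E\,(b-m)^\top H(b-m). \tag{15}$$

Suppose $\pi(S)\ge\epsilon2^{-M}$. By Lemma C.1, a uniformly chosen eigenvalue $\xi$ of $\Lambda$ has mean one and $r(\xi)\le r_{M'}$. By (14),
$$\frac Fp\operatorname{tr}(H+\delta FI)^{-1}=J(F,\xi)\le1-\frac\epsilon5.$$
Apply Lemma C.2(a) to $(P_B,v_B)$, remove the conditioning, and use Markov's inequality. We obtain
$$\mathbb P\big((b-m)^\top H(b-m)\le F\big)\le\epsilon+Ce^{-cd}+c^{-2}\,\mathbb ER_B=\epsilon+o(1).$$
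By (15), $\mathcal F\ge(1-\epsilon-o(1))F$. Since $F^*$ is nonincreasing and $M'=(1+o(1))M$, part (a) follows.

**Part (b).** Put $F=(1+\epsilon)F^*(M)$. By (6) and Lemmas B.1 and B.2, there is a two-atom law with
$$r(\xi)\le(1+2\epsilon)r_M,\qquad J(F,\xi)\ge1+\epsilon/4.$$

We first bound its larger atom. Let $K=100/\epsilon$. If $\xi_2>K$, keep $w$ and lower $q$ to $1-(1-w)/K$, which still exceeds $w$. This makes $\xi_2=K$ and lowers $\mathrm{kl}(q\|w)$. In the expression
$$J=\frac{Fq^2}{(\lambda+\delta F)q+\delta w}+\frac{F(1-q)^2}{(\lambda+\delta F)(1-q)+\delta(1-w)},$$
the second term increases and the first retains at least a fraction $(1-1/K)^2$ of its value. We may thus assume that $\xi_2\le K$ and $J\ge1+\epsilon/5$.

Set $p_1=\lfloor qp\rfloor$ and $p_2=p-p_1$. The left side of (10) is at least $J-1/d$, so (10) eventually holds. Also,
$$\sum_kp_k\xi_k\ge p,\qquad\sum_kp_k\varphi(\xi_k)\le(1+2\epsilon)p\,r_M+K.$$
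Lemma C.5 gives a procedure with
$$M_0\le(1+\epsilon)(1+2\epsilon)M+O(Kd+\log p)=(1+O(\epsilon))M.$$
Lemma C.4 turns it into a learner with the required risks. By Proposition 2.2, the weights need $O\big(p\log((2+M/p)/\epsilon)\big)=o(M)$ further bits. ∎

### Proof of Corollary 2.4

We have $M_f/p\to\infty$. For fixed $f'<f$, we also have $M_{f'}/M_f\ge(1-f')/(1-f)>1$. Apply Theorem 2.3 and Lemma B.3 at fractions on either side of $f$, and let those fractions tend to $f$. This proves the first claim.

Now suppose $p/(d^2\gamma)\to\infty$. We replace the search in Lemma C.5 by rounding. Use the law (7), with $F=f\delta$ and $p_1=\lfloor qp\rfloor$. Then $d\ll p_1\ll p$, and (10) eventually holds for any fixed $\epsilon\le\eta(1-f)$.

Let $k=p_1+d$, and let the columns of $\hat U$ be an orthonormal basis of the range of $\hat P_A$, computed from $\hat P_A$. Store the first $k$ rows of $\hat U$, rounded to the nearest multiples of $\sqrt{\xi_1/p}$. From these, choose a $p_1$-dimensional subspace of $\mathbb R^k\times\{0\}$ orthogonal to the $d$ rounded columns, and let $\Pi_1$ project onto it. Only the rounding error survives this projection, so
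$$\operatorname{tr}(\hat P_A\Pi_1)\le\frac{kd\,\xi_1}{4p}\le\delta\xi_1p_1.$$
Also, $\operatorname{tr}(\hat P_A\Pi_2)\le d\le(1+\epsilon)\delta\xi_2p_2$. Thus (11) holds.

Report failure if the unrounded rows have squared Frobenius norm above $2kd/p$. The range of $\hat P_A$ is distributed as the range of a Gaussian matrix, and $kd\ge cp$ for some constant $c>0$. By (G1) and (G2), the failure probability is $O(e^{-c'p})=o(\lambda)$. Otherwise the stored integers have root mean square $O(\xi_1^{-1/2})$, and (9) gives
$$M_0\le(1+o(1))\frac{p_1d}2\log_2\frac1{\xi_1}=(1+\eta+o(1))M_f.$$
Lemma C.4 applies, with $O(p)=o(M_f)$ further bits for the weights. Running this construction at a fraction slightly above $f$, with $\eta$ small, keeps the total below $M_f$ and proves the second claim. ∎

### Proof of Corollary 2.5

For $F=O(\delta)$ and fixed $s$, we have $\delta F=o(\lambda)$. Hence, uniformly in $\xi$,
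$$J(F,\xi)=(1+o(1))\frac F\lambda\,\mathbb E\frac1{1+s\xi}.$$
By (6) and Lemma B.1, $F^*(\rho dp)=(1+o(1))\lambda/\psi(s,\rho)$. The proof of Lemma B.1 shows that $\psi(s,\cdot)$ is concave, and hence continuous for $\rho>0$. Theorem 2.3 now gives the optimal forgetting. The strict inequality is the last claim of Lemma B.1, with $t=s$ and $r=2\rho\ln2$. ∎
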